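# Probabilistic Explanations for ML Models: A Short Proof of Fixed-Parameter Tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic explanation fixes a few features so that a prescribed fraction of all completions receives a given class. Ordyniak, Rychlicki, and Szeider (2026) state that finding a smallest one is fixed-parameter tractable for decision trees, decision sets, and decision lists. The parameter is the number of leaves of the rarer class for trees and the number of terms otherwise.

We give a short, self-contained proof of this theorem for all its local, global, and outlier variants. It consists of one inclusion–exclusion formula and one exchange argument, and its only outside tool is Cramer's rule. It also closes a gap in the published argument, whose structural lemma fails on a decision list with five rules. The theorem for ensembles follows as a corollary.

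## 1 Introduction

A formal explanation of a classifier's decision is a set of feature values that forces the decision (Ignatiev, Narodytska, and Marques-Silva 2019). Three kinds are relevant here.

*Local abductive explanations* select values from a given example that force the class of that example.

*Global abductive explanations* select arbitrary values that force a given class.

*Global contrastive explanations* select arbitrary values that rule out a given class.

Far fewer values may suffice if some completions are allowed to have the wrong class. Bounding the fraction of such completions gives *probabilistic explanations* (Wäldchen et al. 2021; Izza et al. 2023). Bounding their number gives explanations *with outliers*.

Finding a smallest explanation is NP-hard already for decision trees without errors (Barceló et al. 2020). For the error-free problems, Ordyniak et al. (2024) gave fixed-parameter algorithms for decision trees (DTs), decision sets (DSs), decision lists (DLs), and their ensembles. The main theorem of Ordyniak, Rychlicki, and Szeider (2026), henceforth ORS, extends the results for single DTs, DSs, and DLs to probabilistic explanations and explanations with outliers. Their argument, the only one we know of, passes through eight lemmas. It treats contradicted terms in a separate step and develops different normal forms for local and global explanations.

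In this paper we prove the theorem with two lemmas. The first writes the error of an explanation as a signed sum of powers of two, whose exponents are affine in a bounded number of integer variables. The second shows that some minimizer of any such sum is the unique solution of a linear system from a short list. The algorithm solves every system on the list. All models and explanation types are handled at once, and no integer programming algorithm or meta-theorem is used.

The grouping of features into types and the use of inclusion–exclusion are taken from ORS, and our first lemma is a version of their *featuristic function*. The second lemma combines two familiar ideas. One is to move an optimum in both directions along a short integer kernel vector, as Lokshtanov (2015) does for integer quadratic programming; see also the proximity bounds of Cook et al. (1986). The other is that powers of two cannot cancel across a large gap in their exponents. This is used for sparse polynomials (Cucker, Koiran, and Smale 1999) and in integer linear-exponential programming (Chistikov, Mansutti, and Starchak 2024; Hitarth, Mansutti, and Shabadi 2025). The last of these works also locates optima by adding hyperplanes to those bounding the feasible region, in a much more general setting. Our proof invokes none of these results.

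## 2 Preliminaries

**Examples and Models.** Throughout, $F$ is a set of $n\ge 1$ binary features, and $\mathbb N$ includes $0$. A *literal* has the form $(f=b)$ with $f\in F$ and $b\in\{0,1\}$. A *term* $t$ is a set of literals, and $F(t)$ is the set of features occurring in it. A term is *consistent* if no feature occurs in it with both values.

We identify *partial examples* with consistent terms. An *example* is a partial example $e$ with $F(e)=F$, and $t$ *applies to* $e$ if $t\subseteq e$. The *completions* of a partial example $p$ are the $2^{n-|p|}$ examples containing it. A *model* $M$ assigns a class $M(e)\in\{0,1\}$ to each example.

**Decision Trees.** A DT is a rooted binary tree whose inner nodes test features and whose leaves carry classes. The test outcomes on the path to a leaf form a term. Exactly one of these terms applies to any example, which receives the class of that leaf.

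**Decision Sets.** A DS consists of a set of terms and a default class $b$. It outputs $1-b$ if one of the terms applies and $b$ otherwise.

**Decision Lists.** A DL is a sequence of *rules* $(t_1,c_1),\dots,(t_k,c_k)$, with terms $t_i$, classes $c_i$, and $t_k=\emptyset$. It outputs $c_i$ for the least $i$ such that $t_i$ applies.

## 3 Probabilistic Explanations

Fix a model $M$ and a *target class* $c$. Let $\mathrm{err}(p)$ be the number of completions $z$ of $p$ with $M(z)\ne c$. For a rational $\gamma\in[0,1]$ or an integer $\delta$, consider the conditions

$$2^{|p|}\,\mathrm{err}(p)\le(1-\gamma)2^n, \tag{P}$$

$$\mathrm{err}(p)\le\delta. \tag{O}$$

Condition (P) says that at least a fraction $\gamma$ of the completions have class $c$. Condition (O) allows at most $\delta$ outliers. The explanation type determines the target class and which partial examples are *admissible*:

| Type | Given | Admissible $p$ | Target class |
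|---|---|---|---|
| local abductive (LAXP) | example $e$ | $p\subseteq e$ | $M(e)$ |
| global abductive (GAXP) | class $c'$ | all | $c'$ |
| global contrastive (GCXP) | class $c'$ | all | $1-c'$ |

These are the definitions of ORS, who record a local explanation $p$ by its feature set $F(p)$. Figure 1 gives an example.

**Problems.** Let $\mathcal M\in\{\mathrm{DT},\mathrm{DS},\mathrm{DL}\}$, $X\in\{\mathrm{LAXP},\mathrm{GAXP},\mathrm{GCXP}\}$, and $Y\in\{P,O\}$.

> **$\mathcal M$-$X_Y$**
>
> INSTANCE: The set $F$, a model of type $\mathcal M$ over $F$, the example or class required by $X$, and the number $\gamma$ or $\delta$ required by $Y$.
>
> QUESTION: Find an admissible partial example of minimum size satisfying condition $(Y)$, or report that there is none.

| Rule | Condition | Class |
|---|---|---|
| $r_1$ | IF all features of $U\cup V$ are 1 | 1 |
| $r_2$ | ELSE IF all features of $U$ are 1 | 0 |
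| $r_3$ | ELSE IF all features of $V$ are 1 | 0 |
| $r_4$ | ELSE IF all features of $W$ are 1 | 1 |
| $r_5$ | ELSE | 0 |

**Figure 1:** A DL over three disjoint sets $U,V,W$ of four features each. Let $e$ be 1 on $U\cup V$ and 0 on $W$, so that $e$ has class 1. If $p\subseteq e$ fixes $i$ features of $U$, $j$ of $V$, and none of $W$, then the fraction of its completions with class 1 is

$$\frac{16\cdot 2^{i+j}+(16-2^i)(16-2^j)}{4096}.$$

Fixing any feature of $W$ removes the second summand. The numerator is at most $128+225=353$ when $i+j\le3$. It equals $256$, $368$, and $400$ for $(i,j)=(0,4)$, $(1,3)$, and $(2,2)$, respectively. Hence for $\gamma=400/4096$, every smallest local explanation fixes two features of $U$ and two of $V$.

## 4 Parameters and Overview of Results

A problem is *fixed-parameter tractable* (FPT) if instances of size $N$ and parameter $k$ can be solved in time $f(k)N^{O(1)}$ for a computable $f$. It is in XP if they can be solved in time $N^{f(k)}$ (Downey and Fellows 2013).

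We use the parameters of ORS. For a DT, *mnl_size* is the smaller of its numbers of 0-leaves and 1-leaves. For a DS or DL, *terms_elem* is its number of terms. The parameter *xp_size* bounds the size of the explanation. For all $X$ and $Y$ we prove:

1. DT-$X_Y$ is FPT parameterized by *mnl_size*.
2. DS-$X_Y$ and DL-$X_Y$ are FPT parameterized by *terms_elem*.
3. DT-$X_Y$ is in XP parameterized by *xp_size*.

Statements (1) and (2) form the main result of ORS (their Theorems 5.11 and 5.12). Statement (3), their Theorem 5.13, is easy and is included for completeness. Like theirs, our running time for (1) and (2) is doubly exponential in the parameter. We do not reproduce the finer estimates given within their proofs, which have a smaller doubly exponential factor and are linear in $n$.

Those estimates rest on a normal form that does not always exist. Lemma 5.7 in the proceedings version of ORS implies that, in Figure 1, some best choice of four features takes zero, one, or all features from each of $U,V,W$, with at most one exception. But every best choice takes two features from both $U$ and $V$.

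The difficulty arises in the proof of their Lemma 5.6. There, two partial sums $\alpha\ge\beta$ are replaced by $2\alpha$ and $\beta/2$, and the total is claimed not to decrease. This fails when $\alpha=\beta<0$, and inclusion–exclusion does produce negative sums. Thus an optimum may be held in place by a balance between two exponents. Our exchange argument treats such a balance exactly like a nearly tight constraint.

## 5 Algorithmic Results

We first reduce all models to DLs. We then express the error through a bounded number of integer variables (Lemma 5.2), locate a minimizer (Lemma 5.3), and read off the algorithm (Theorem 5.4).

**Observation 5.1.** *A DS with $k$ terms, or a DT with* mnl_size *equal to $k$, can be converted in polynomial time into an equivalent DL with $k+1$ rules.*

*Proof.* List the terms of the DS, or the terms of the leaves of the rarer class, each with the class it produces. End with the empty term and the other class. □

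Now fix a DL $L=((t_1,c_1),\dots,(t_k,c_k))$ and a target class $c$. Rules with inconsistent terms never apply, so we delete them. Each $t_i$ then sets a given feature to 0, sets it to 1, or omits it. Call two features equivalent if they behave alike in every $t_i$, and call the equivalence classes *types*. There are at most $3^k$ types.

The *profile* of a partial example $p$ is the vector $x\in\mathbb N^d$, where $d\le2\cdot3^k$, whose entry $x_{C,b}$ counts the features of type $C$ that $p$ sets to $b$. We write $|x|$ for the sum of its entries, so that $|x|=|p|$. The *support* of $x$ is the set of its non-zero coordinates.

A *unit form* is an affine function on $\mathbb R^d$ with coefficients in $\{-1,0,1\}$ and an arbitrary integer constant term. A *power sum* is a function

$$H(x)=\sum_{i=1}^m\sigma_i(x)\,2^{a_i(x)}\qquad(x\in\mathbb N^d),$$

where each $\sigma_i(x)\in\{-1,0,1\}$ depends only on the support of $x$, and all $a_i$ and all differences $a_i-a_j$ are unit forms. The left-hand sides of (P) and (O) both have this shape.

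**Lemma 5.2.** *Each of $2^{|p|}\mathrm{err}(p)$ and $\mathrm{err}(p)$ is given by a power sum in the profile $x$ of $p$, with at most $2^k$ summands.*

*Proof.* For $I\subseteq\{1,\dots,k\}$, let $t_I=\bigcup_{i\in I}t_i$. With brackets denoting indicators, every example $z$ satisfies

$$[L(z)\ne c]=\sum_{i:\,c_i\ne c}[t_i\subseteq z]\prod_{j<i}\bigl(1-[t_j\subseteq z]\bigr)=\sum_I(-1)^{|I|-1}[t_I\subseteq z],$$

where $I$ ranges over the non-empty sets with $c_{\max I}\ne c$.

Put $\sigma_I(x)=0$ if $t_I\cup p$ is inconsistent, and $\sigma_I(x)=(-1)^{|I|-1}$ otherwise. The first case occurs exactly when $t_I$ is inconsistent or $x_{C,b}>0$ for some type $C$ whose features $t_I$ sets to $1-b$. So $\sigma_I$ depends only on the support of $x$.

In the first case no completion of $p$ contains $t_I$. In the second case exactly $2^{n-|F(t_I)\cup F(p)|}$ do. Since $F(t_I)$ is a union of types, this number is $2^{a_I(x)-|x|}$, where

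$$a_I(x)=n-|F(t_I)|+\sum_{C\subseteq F(t_I)}(x_{C,0}+x_{C,1}).$$

Summing over the completions $z$ of $p$ gives

$$\mathrm{err}(p)=\sum_I\sigma_I(x)2^{a_I(x)-|x|},\qquad 2^{|p|}\mathrm{err}(p)=\sum_I\sigma_I(x)2^{a_I(x)}.$$

The exponents have coefficients in $\{-1,0\}$ in the first sum and in $\{0,1\}$ in the second. In each sum, they and their differences are therefore unit forms. □

The next lemma is the core of the proof. Informally, an optimum is determined by the constraints that are nearly tight and the exponents that are nearly equal.

**Lemma 5.3.** *Let $H=\sum_{i=1}^m\sigma_i2^{a_i}$ be a power sum. Let $G$ be a finite set of unit forms such that*

$$Q=\{y\in\mathbb N^d: g(y)\ge0\text{ for all }g\in G\}$$

*is finite and non-empty, and let $x$ be the lexicographically smallest minimizer of $H$ on $Q$. Let $\Lambda$ consist of the forms in $G$, the $d$ coordinate functions, and all differences $a_i-a_j$. Put $R=d!+m$, and call $\ell\in\Lambda$* small *if $|\ell(x)|\le R$.*

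*Then there are $d$ small forms with linearly independent coefficient vectors.*

*Proof.* Suppose that the coefficient vectors of the small forms have rank $r<d$. Take $r$ independent ones as the rows of a matrix, and choose $r+1$ columns that together have rank $r$. By Cramer's rule, the signed $r\times r$ minors of these columns, padded with zeros, form a non-zero integer vector $v$ in the kernel. (For $r=0$, take a unit vector.) Every small form is constant along $v$, and $\|v\|_1\le(r+1)\,r!\le d!$.

Passing from $x$ to $x\pm v$ changes any unit form by at most $d!$. Hence every form in $\Lambda$ keeps its sign: small forms do not change, and the others have absolute value greater than $d!$ at $x$. It follows that $x\pm v$ lie in $Q$ and have the same support as $x$. With the integers $\lambda_i=a_i(x+v)-a_i(x)$, we obtain

$$H(x+\tau v)=\sum_{i=1}^m\sigma_i(x)\,2^{a_i(x)+\lambda_i\tau}\qquad(\tau\in\{-1,0,1\}).$$

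Order the summands so that $a_1(x)\ge\dots\ge a_m(x)$, and cut this sequence into *blocks* wherever $\lambda_i\ne\lambda_{i+1}$. At a cut, $a_i-a_{i+1}$ is not constant along $v$, so it is not small. Thus the exponent drops by at least $R+1$ at each cut.

A block contributes $\beta2^{\lambda\tau}$ to $H(x+\tau v)$, where $\lambda$ is its common value of $\lambda_i$ and $\beta$ is its contribution to $H(x)$. If $\beta\lambda=0$ for every block, then $x+v$ and $x-v$ are both minimizers. One of them is lexicographically smaller than $x$, a contradiction.

Otherwise, take the first block with $\beta\lambda\ne0$, and let $\alpha$ be its smallest exponent $a_i(x)$. Choose $\tau\in\{-1,1\}$ with $\beta\lambda\tau<0$, and move from $x$ to $x+\tau v$.

- The contributions of earlier blocks do not change.
- The contribution of this block falls by at least $|\beta|/2\ge2^{\alpha-1}$, because $\beta$ is a non-zero integer multiple of $2^\alpha$.
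- Each later summand has exponent at most $\alpha-(R+1)+d!=\alpha-m-1$ at both points. Together these summands rise by at most $m2^{\alpha-m-1}<2^{\alpha-1}$.

So $H(x+\tau v)<H(x)$, again a contradiction. □

It remains to try all possibilities for the $d$ small forms and their values.

**Theorem 5.4.** *For every $X\in\{\mathrm{LAXP},\mathrm{GAXP},\mathrm{GCXP}\}$ and $Y\in\{P,O\}$, the problems* DT-$X_Y$, DS-$X_Y$, *and* DL-$X_Y$ *can be solved in time $2^{2^{O(k)}}N^{O(1)}$, where $k$ is* mnl_size *for DTs and* terms_elem *for DSs and DLs. In particular, they are all fixed-parameter tractable.*

*Proof.* By Observation 5.1 we may assume that the model is a DL. By Lemma 5.2, condition $(Y)$ reads $H(x)\le\theta$ for an explicit power sum $H$, where $\theta=(1-\gamma)2^n$ or $\theta=\delta$.

For $s\in\{0,\dots,n\}$, the profiles of the admissible partial examples of size at most $s$ form the set $Q_s$ of all $x\in\mathbb N^d$ satisfying

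$$|x|\le s,\qquad x_{C,0}+x_{C,1}\le|C|\quad\text{for every type }C,$$

and, in the local case, $x_{C,b}\le|\{f\in C:(f=b)\in e\}|$ for all $C$ and $b$. Indeed, such an $x$ is realized by picking the prescribed numbers of features from each type. The set $Q_s$ is finite, contains $0$, and is defined by at most $2d+1$ unit forms.

To minimize $H$ on $Q_s$, take $\Lambda$ and $R$ from Lemma 5.3. For all $\ell_1,\dots,\ell_d\in\Lambda$ and all integers $b_1,\dots,b_d\in[-R,R]$, apply Gaussian elimination to

$$\ell_1(x)=b_1,\quad\dots,\quad\ell_d(x)=b_d.$$

If this system has a unique solution and that solution lies in $Q_s$, evaluate $H$ there. By Lemma 5.3, the best point found minimizes $H$ on $Q_s$.

Do this for $s=0,1,\dots,n$. At the first $s$ for which the minimum is at most $\theta$, output an admissible partial example with the minimizing profile. It is a smallest explanation. If there is no such $s$, no explanation exists.

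We have $d\le2\cdot3^k$, $m\le2^k$, and $|\Lambda|\le3d+1+m^2$. So for each $s$ there are $(|\Lambda|(2R+1))^d=2^{2^{O(k)}}$ systems. Each is processed in time $2^{O(k)}N^{O(1)}$, since on $Q_s$ all exponents of $H$ lie between $0$ and $n$. □

ORS ask whether the tractability results for ensembles carry over to probabilistic explanations. For ensembles of our three models, which classify by a majority vote of their members, this follows directly.

**Corollary 5.5.** *For ensembles of DTs, DSs, or DLs, each problem $X_Y$ is FPT parameterized by the number of members plus the largest* mnl_size *or* terms_elem *of a member.*

*Proof.* Convert the members into DLs, and let $t_1,\dots,t_K$ be all their terms. Then $K$ is bounded in terms of the parameter, and the class of an example $z$ can be computed from $I(z)=\{i:t_i\subseteq z\}$.

List the terms $t_I$ for all $I\subseteq\{1,\dots,K\}$ by non-increasing $|I|$. Give $t_I$ the class computed from $I$, choosing arbitrarily if $I$ omits a default rule. The first rule that applies to $z$ is the one indexed by $I(z)$. We thus have an equivalent DL with $2^K$ rules, to which Theorem 5.4 applies. □

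Statement (3) needs only exhaustive search.

**Proposition 5.6.** *Each problem* DT-$X_Y$ *is in* XP *parameterized by* xp_size.

*Proof.* There are at most $(2n+1)^s$ partial examples $p$ of size at most $s$. For each of them, $\mathrm{err}(p)$ is the sum of $2^{n-|t\cup p|}$ over the terms $t$ of the leaves of class $1-c$ for which $t\cup p$ is consistent. So every admissible candidate can be tested in polynomial time. □

## 6 Conclusion

The fixed-parameter tractability of probabilistic explanations for DTs, DSs, and DLs follows from one fact about signed sums of powers of two: some minimizer is determined by nearly tight constraints and nearly equal exponents. Different explanation types and error measures change only the inequalities and summands to which this fact is applied.

Two questions raised by ORS are not settled here: whether the dependence on the parameter can be made single-exponential, and whether their tractability results have counterparts for ordered binary decision diagrams.
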